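\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Total Variation Instability Controls the Cluster Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total variation instability of density-based clustering is half the $L_1$ distance between kernel density estimates from two independent samples. It records which points lie in each level set, but not how they are connected. In this paper we show that, in expectation, it nevertheless controls the instability of every branch of the cluster tree. This holds for every distribution, sample size $n$ and bandwidth $h$. The main tool is a concentration inequality for the kernel density estimate that requires no convexity. It implies that the height at which two points merge in the tree obeys a Bernstein inequality, just as a single value of the estimate does. For compactly supported Lipschitz kernels the bounds contain no logarithm of $n$, and they remain informative when $nh^d$ is bounded and the estimate is not uniformly consistent.
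\end{abstract}

\tableofcontents

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be a sample from a distribution $P$ on $\R^d$, and let $\hat p_{h,X}$ be a kernel density estimate with bandwidth $h$. The connected components of $\hat L_{h,X}(\lambda)=\{u:\hat p_{h,X}(u)>\lambda\}$ are the estimated clusters at level $\lambda$. As $\lambda$ varies, they form the estimated \emph{cluster tree} \citep{hartigan}. To assess its variability, \citet{rsnw} take a second, independent sample $Y$ and compute the \emph{total variation instability}
\begin{equation}\label{eq:Gamma}
\Gamma_n(h)=\frac12\int|\hat p_{h,X}-\hat p_{h,Y}|
=\frac12\int_0^\infty \vol\bigl(\hat L_{h,X}(\lambda)\,\triangle\,\hat L_{h,Y}(\lambda)\bigr)\,d\lambda .
\end{equation}
They recommend the smallest $h$ with $\Gamma_n(h)\le\beta$, on the grounds that a small $\Gamma_n(h)$ makes the whole tree stable.

In this paper we ask whether it really does. There are two reasons for doubt. First, \eqref{eq:Gamma} ignores connectivity. Moving one observation changes $\Gamma_n(h)$ by at most $1/n$, yet it can cut a cluster in two at all levels. Second, the usual way to control connectivity is through the supremum norm, which requires $nh^d\gg\log n$ \citep{gine}. For a bounded, compactly supported density, however, $\E\,\Gamma_n(h)=O((nh^d)^{-1/2})$, so the criterion is already met when $nh^d$ is of order $\beta^{-2}$. At such bandwidths the estimate has many holes and spurious peaks, and the clusters are determined by percolation.

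We show that the answer is yes, with no assumptions on $P$. Let $\hat C_{h,X}(v,\lambda)$ be the cluster at level $\lambda$ that contains the point $v$, or the empty set if there is none. Replacing the level sets in \eqref{eq:Gamma} with these clusters gives the \emph{branch instability}
\begin{equation}\label{eq:Psi}
\Psi_n(h,v)=\frac12\int_0^\infty \vol\bigl(\hat C_{h,X}(v,\lambda)\,\triangle\,\hat C_{h,Y}(v,\lambda)\bigr)\,d\lambda .
\end{equation}
For a compactly supported Lipschitz kernel $K$ we prove that
\[
\E\,\Psi_n(h,v)\le C_K\bigl(\E\,\Gamma_n(h)+n^{-1/2}\bigr)\qquad\text{for all } P,\ n,\ h \text{ and } v.
\]
Behind this is a general fact. The level at which $\hat L_{h,X}(\lambda)$ loses any increasing property, such as joining two given points, fluctuates on the pointwise scale $(nh^d)^{-1/2}$. The number of bottlenecks that the property depends on plays no role. The center of these fluctuations can be far from the corresponding level of $\E\hat p_{h,X}$, so the result cannot be deduced from a bound on the estimation error.

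Earlier guarantees for cluster trees do go through the estimation error. The result of \citet{rsnw} on connected components concerns levels near which the tree of $\E\hat p_{h,X}$ does not change, and it rests on a supremum norm bound. The analyses of \citet{cdkl}, \citet{ebw}, \citet{kim} and \citet{wlr} also control all locations at once. This approach gives stochastic errors of order $\sqrt{\log n/(nh^d)}$ and is uninformative when $nh^d\ll\log n$. \citet{rolle} prove deterministic stability theorems, in which the bandwidth is perturbed along with the level. \citet{hore} give distribution-free inference for smoothed total variation distances such as \eqref{eq:Gamma}, but not for connectivity.

The closest results in probability concern Gaussian fields. There the threshold of an increasing event has variance at most the largest pointwise variance; see \citet[Proposition 2.2]{muirhead}, and \citet{rivera} for refinements. We take from this work the idea of studying thresholds. Uniform Gaussian approximation, developed for shot noise by \citet{lrm}, cannot transfer these bounds to our setting, since it breaks down when $nh^d\ll\log n$. \citet{bh} characterize dimension-free concentration in the supremum distance for i.i.d.\ real coordinates, which corresponds to a histogram with independent, identically distributed bins. The convex distance inequality of \citet{talagrand} handles functionals that are convex or are certified by few observations, and a merge height is neither. Our proof starts from the sequential coupling of \citet{marton}; see also \citet{samson}. What we add is a proof that this coupling changes few observations in all kernel windows simultaneously, at a price that depends on how much the windows overlap and not on how many there are.

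Section \ref{sec:prelim} contains notation and assumptions. Section \ref{sec:conc} gives the concentration inequalities, and Section \ref{sec:stab} applies them to stability and to the choice of bandwidth. The examples in Section \ref{sec:ex} show the limits of the results. We close with a discussion in Section \ref{sec:disc} and the proofs in Section \ref{sec:proofs}. The letter $C$ stands for an absolute constant and $C_K$ for a constant that depends only on the kernel (and hence on $d$). Neither need be the same at each appearance.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $B(u,r)$ for a closed Euclidean ball, $v_d$ for the volume of the unit ball and $\triangle$ for symmetric difference. Let $f\ge0$ be a bounded function on $\R^d$. A family $\cI$ of nonempty subsets of $\R^d$ is \emph{increasing} if it contains all supersets of its members. Its \emph{critical level} is
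\[
\lambda_\cI(f)=\sup\bigl\{\lambda\ge0:\ \{f>\lambda\}\in\cI\bigr\},\qquad \sup\emptyset=0 .
\]
When $\cI$ consists of the sets that have $u$ and $v$ in one connected component, the critical level is the \emph{merge height} $m_f(u,v)$ of \citet{ebw}. The merge heights encode the cluster tree, and $m_f(u,u)=f(u)$. Another critical level is the height at which a cluster of prescribed probability content first appears.

\subsection{Assumptions}

The distribution $P$ is an arbitrary Borel probability measure. It need not have a density or bounded support. The kernel $K$ is a bounded probability density, and $k=K/\sup K$. We use one of the following conditions, each with its own value of a parameter $\kappa\ge1$.
\begin{itemize}
\item[(K1)] \emph{Lipschitz kernel.} The function $k$ vanishes outside $B(0,1)$ and is $\ell$-Lipschitz, with $\ell\ge1$. Set $\kappa=d\log(3\ell)$.
\item[(K2)] \emph{Radial kernel.} The value $k(z)$ is a nonincreasing function of $\|z\|$. Set $\kappa=d\log(3d\log 3n)$.
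\end{itemize}
The Epanechnikov kernel satisfies (K1) with $\ell=2$. The Gaussian kernel and the spherical kernel $K=1_{B(0,1)}/v_d$ satisfy (K2).

\subsection{The Density Estimate}

For $x=(x_1,\ldots,x_n)$ let
\[
S_x(u)=\sum_{i=1}^n k\Bigl(\frac{u-x_i}{h}\Bigr),\qquad N=\frac{nh^d}{\sup K},\qquad \hat p_{h,x}=\frac{S_x}{N},\qquad p_h=\E\,\hat p_{h,X}.
\]
For the spherical kernel, $S_x(u)$ counts the observations in $B(u,h)$. We write $\hat m_X(u,v)$ for the merge heights of $\hat p_{h,X}$.

We consider only critical levels that are Borel functions of the sample. This is automatic for uniformly continuous kernels, because $\lambda_\cI$ is $1$-Lipschitz in the supremum norm. It also holds for the merge heights of the spherical kernel, which are semialgebraic.

\section{Concentration of the density estimate and its critical levels}\label{sec:conc}

\subsection{The Whole Estimate}

Our first result says that any two events that are not too rare contain samples whose density estimates agree \emph{everywhere} to within the \emph{pointwise} noise level.

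\begin{theorem}\label{thm:main}
Assume (K1). Let $t\ge1$ and let $\cA,\cB\subset(\R^d)^n$ be Borel sets with $P^n(\cA)P^n(\cB)\ge e^{-t}$. Then there are $x\in\cA$ and $y\in\cB$ such that
\begin{equation}\label{eq:main}
|\hat p_{h,x}(u)-\hat p_{h,y}(u)|\le C\left(\sqrt{\frac{t\,\hat p_{h,x}(u)}{N}}+\frac{t+\kappa}{N}\right)\qquad\text{for all }u\in\R^d .
\end{equation}
\end{theorem}

On the square root scale this is a sub-Gaussian inequality for arbitrary Lipschitz functionals.

\begin{corollary}\label{cor:lip}
Assume (K1), and let the real functional $F$ satisfy $|F(f)-F(g)|\le\|\sqrt f-\sqrt g\|_\infty$. If $\bar F$ is a median of $F(\hat p_{h,X})$, then for all $t>0$,
\[
\PP\left(|F(\hat p_{h,X})-\bar F|>C\sqrt{\frac{t+\kappa}{N}}\right)\le4e^{-t}.
\]
\end{corollary}

Neither convexity nor monotonicity is required. For instance, given $j\ge2$ we may take
\[
F(f)=\frac12\sup_{u_1,\ldots,u_j}\ \min_{i\ne i'}\Bigl(\sqrt{f(u_i)}-\sqrt{m_f(u_i,u_{i'})}\Bigr),
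\]
which measures how much the tree can be pruned before it has fewer than $j$ leaves.

\subsection{Critical Levels}

\begin{theorem}\label{thm:level}
Assume (K1) or (K2). Let $\cI$ be an increasing family and let $\bar\lambda$ be a median of $\lambda_\cI(\hat p_{h,X})$. Then for all $t>0$,
\[
\PP\left(|\lambda_\cI(\hat p_{h,X})-\bar\lambda|>C\Bigl(\sqrt{\frac{t\bar\lambda}{N}}+\frac{t+\kappa}{N}\Bigr)\right)\le4e^{-t}.
\]
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item If $\cI$ is the family of sets containing $u$, the critical level is $\hat p_{h,X}(u)$ and the bound has the form of Bernstein's inequality. The leading term is therefore of the right order.
\item The dimension enters only through $N$ and the additive term $\kappa$. Section \ref{ex:dim} shows that for the spherical kernel an additive term of order $d$ is necessary.
\item The bound depends on $P$ only through $\bar\lambda$. High peaks of the density elsewhere do not affect it.
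\end{enumerate}

\section{Stability}\label{sec:stab}

In this section $X$ and $Y$ are independent samples of size $n$ from $P$.

\subsection{Stability of Merge Heights}

\begin{lemma}\label{lem:merge}
Assume (K1) or (K2). For all $u,v\in\R^d$,
\[
\E\,|\hat m_X(u,v)-\hat m_Y(u,v)|\le C\min\left\{p_h(u),\ \sqrt{\kappa\,p_h(u)/N}\right\}.
\]
\end{lemma}

The lemma has a direct interpretation in terms of data splitting. The level set instability of \citet{rsnw} is the fraction of points of a third sample $Z$ that lie in exactly one of $\hat L_{h,X}(\lambda)$ and $\hat L_{h,Y}(\lambda)$. To take connectivity into account, let $\Upsilon_n(h,\lambda)$ be the fraction of \emph{pairs} from $Z$ that share a cluster in exactly one of these two sets. A pair is counted when $\lambda$ lies between its two merge heights, so
\[
\int_0^\infty\E\,\Upsilon_n(h,\lambda)\,d\lambda\le C\sqrt{\frac\kappa N}\int\sqrt{p_h}\,dP .
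\]
Under (K1) this is $O((nh^d)^{-1/2})$ for every bounded density.

\subsection{Total Variation and Tree Stability}

Define the expected total variation instability and the expected \emph{tree instability} by
\[
\gamma(h)=\E\,\Gamma_n(h),\qquad
\psi(h)=\frac12\int\sup_v\,\E\,|\hat m_X(u,v)-\hat m_Y(u,v)|\,du .
\]
A point $u$ belongs to $\hat C_{h,X}(v,\lambda)$ when $\lambda<\hat m_X(u,v)$, and does not when $\lambda>\hat m_X(u,v)$. By Fubini's theorem, \eqref{eq:Psi} becomes
\[
\Psi_n(h,v)=\frac12\int|\hat m_X(u,v)-\hat m_Y(u,v)|\,du .
\]
Thus $0\le\Psi_n(h,v)\le1$, and $\E\,\Psi_n(h,v)\le\psi(h)$ for every $v$. The next theorem shows that $\gamma$ and $\psi$ are equivalent, up to a term of order $n^{-1/2}$.

\begin{theorem}\label{thm:tv}
Let $P$, $n$ and $h$ be arbitrary.
\begin{enumerate}
\item Under (K1),
\[
\gamma(h)\le\psi(h)\le C_K\bigl(\gamma(h)+n^{-1/2}\bigr).
\]
\item For the spherical kernel, the same holds with $C\sqrt{d\log(3d\log3n)}$ in place of $C_K$.
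\end{enumerate}
\end{theorem}

\subsection{Choosing the Bandwidth}

The guarantee extends to a bandwidth chosen from the same two samples. We randomize the cutoff $\beta$, a device used by \citet{ilps} to make algorithms reproducible.

\begin{corollary}\label{cor:select}
Assume (K1). Let $\mathcal H$ be a finite set of bandwidths, and let $\beta$ be uniform on $[\beta_0/2,\beta_0]$ and independent of the data. Let $\hat h$ be the smallest $h\in\mathcal H$ with $\Gamma_n(h)\le\beta$, and put $\Psi_n(\hat h,v)=0$ if there is none. Then for every $P$ and $v$,
\[
\E\,\Psi_n(\hat h,v)\le C_K\bigl(\beta_0+n^{-1/2}\bigr)+\frac{2|\mathcal H|}{\beta_0\sqrt n}.
\]
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{There Is No Deterministic Comparison}

Let $d=h=1$, $n\ge2$ and $K(z)=(1-|z|)_+$. Take the samples $x=(1,2,\ldots,n)$ and $y=(1,3,4,\ldots,n+1)$. They share all but one point, so $\Gamma_n(1)\le1/n$. The estimate $\hat p_{1,x}$ is a trapezoid that is maximal at $1$, so $\hat m_x(\cdot,1)=\hat p_{1,x}$ has integral $1$. Since $\hat p_{1,y}(2)=0$, the function $\hat m_y(\cdot,1)$ has integral $1/n$. Hence $\Psi_n(1,1)\ge(1-1/n)/2$. The randomness of the samples is thus essential in Theorem \ref{thm:tv}.

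\subsection{A Stable Tree Can Be Wrong}\label{ex:wrong}

Let $P$ be uniform on $[0,1]$, assume (K1), and let $nh\to\infty$ with $nh=o(\log n)$. Then $\gamma(h)=O((nh)^{-1/2})$, so $\psi(h)\to0$. Fix $0<u<v<1$. For small $h$ we have $m_{p_h}(u,v)=1$.

Place order $1/h$ disjoint intervals of length $2h$ between $u$ and $v$. Each is empty with probability $(1-2h)^n=n^{-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the intervals is empty with probability tending to one. In that case $\hat m_X(u,v)=0$. So the two samples agree with each other on a merge height that is far from that of $p_h$, and the median in Theorem \ref{thm:level} cannot be replaced with $\lambda_\cI(p_h)$.

At the midpoint of the first empty interval, $\hat p_{h,X}=0$ while $\hat p_{h,Y}\to1$ in probability. The merge distortion $\sup_{u,v}|\hat m_X(u,v)-\hat m_Y(u,v)|$ therefore does not tend to zero, and no bound on it could yield Theorem \ref{thm:tv}.

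\subsection{The Dependence on Dimension}\label{ex:dim}

Take the spherical kernel with $h=1$ and $d=2M$. The curve
\[
c(\theta)=M^{-1/2}(\cos\theta,\sin\theta,\ldots,\cos M\theta,\sin M\theta)
\]
lies on the unit sphere. Let $P$ put mass $1/2$ uniformly on this curve and mass $1/2$ at a point of norm $4$.

We use the classical fact that any $M$ points of this curve can be cut off by a hyperplane. For a set $\Theta$ of $M$ angles, write $\prod_{\theta'\in\Theta}(1-\cos(\theta-\theta'))=a-\langle w,c(\theta)\rangle$, where $a>0$ and $w\neq0$. Put $u_\Theta=2aw/\|w\|^2$. Then
\[
\|u_\Theta-c(\theta)\|^2=1+\frac{4a}{\|w\|^2}\bigl(a-\langle w,c(\theta)\rangle\bigr),
\]
so $B(u_\Theta,1)$ meets the support of $P$ exactly in $c(\Theta)$.

Let $\cI$ be the family of sets $L$ for which there is a set $E$ of $\lfloor n/2\rfloor$ angles such that $u_\Theta\in L$ for every $M$-subset $\Theta$ of $E$. Let $R$ be the number of observations on the curve, which are almost surely distinct. Then $\lambda_\cI(S_X)=M$ if $R\ge\lfloor n/2\rfloor$, and $\lambda_\cI(S_X)=0$ if $R\le\lfloor n/2\rfloor-M$. Both events have probability tending to $1/2$ as $n\to\infty$. Taking $t=3$ shows that $\kappa$ in Theorem \ref{thm:level} cannot be replaced with $o(d)$.

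\section{Discussion}\label{sec:disc}

We have shown that the total variation instability, which can be computed without finding any connected components, bounds the expected instability of each branch of the cluster tree for every distribution. This justifies reading it as a measure of the reproducibility of the tree. By Section \ref{ex:wrong}, it should not be read as evidence that the tree of $p_h$ has been recovered.

Some questions are not settled here. Under (K2) our argument leaves an additive $\log\log n$ term and covers only critical levels. We have not tried to optimize the constant $C_K$ in Theorem \ref{thm:tv}, and our proof gives one that grows rapidly with $d$. Finally, trees indexed by probability content would need a separate argument, since the content of a level set is not a Lipschitz function of the estimate.

\section{Proofs}\label{sec:proofs}

Dividing the observations by $h$ leaves the values of $S_x$, $\gamma(h)$ and $\psi(h)$ unchanged. Except in the last proof, we therefore take $h=1$ and work with $S_x=N\hat p_{h,x}$. We use Chernoff's bound in the following form. If $R$ is a sum of independent Bernoulli variables with $\E R\le\mu$, then
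\begin{equation}\label{eq:chernoff}
\PP(R\ge z)\le(e\mu/z)^z\qquad\text{for } z>\mu .
\end{equation}

\noindent{\bf The coupling.}
Let $t\ge1$, and let $\pi_\cA=P^n(\cA)$ and $\pi_\cB=P^n(\cB)$ satisfy $\pi_\cA\pi_\cB\ge e^{-t}$. In this construction $X$ and $Y$ denote dependent samples.

Let $X$ have law $P^n(\cdot\mid\cA)$, and let $\E_i$ denote expectation given $X_1,\ldots,X_{i-1}$. Let $\varphi_i(x_1,\ldots,x_i)$ be the $P^{n-i}$-measure of the section of $\cA$ at $(x_1,\ldots,x_i)$. The conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$ has $P$-density
\[
q_i(z)=\frac{\varphi_i(X_1,\ldots,X_{i-1},z)}{\varphi_{i-1}(X_1,\ldots,X_{i-1})},
\qquad\text{and}\qquad\prod_{i=1}^nq_i(X_i)=\frac1{\pi_\cA}\quad\text{a.s.}
\]
Define
\[
a_i=\Bigl(1-\frac1{q_i(X_i)}\Bigr)_+,\qquad b_i=\bigl(1-q_i(X_i)\bigr)_+,\qquad
\tau_i=\int(1-q_i)_+\,dP=\int(q_i-1)_+\,dP=\E_ia_i .
\]
Let $\nu_i$ be the probability measure $(1-q_i)_+P/\tau_i$, with $\nu_i=P$ if $\tau_i=0$. Given $X$, draw $\epsilon_i\sim\text{Bernoulli}(a_i)$ and $X_i'\sim\nu_i$, all independently. Set $Y_i=X_i$ if $\epsilon_i=0$, and $Y_i=X_i'$ otherwise.

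The conditional law of $(\epsilon_i,X_i')$ depends only on $X_1,\ldots,X_i$, so the triples $(X_i,\epsilon_i,X_i')$ can also be generated in order. Given the earlier triples, $Y_i$ has law $\min(q_i,1)P+\tau_i\nu_i=P$. Hence $Y\sim P^n$. This is Marton's coupling, written so that the changes are independent given $X$.

Define a measure $w_i$, which depends only on $X_1,\ldots,X_{i-1}$, by
\[
w_i(T)=\nu_i(T)\,\E_ia_i^2+\int_T(1-q_i)_+^2\,dP ,
\]
and let $\bar w_i=w_i(\R^d)$. Put
\[
V=\sum_i(a_i+b_i)^2,\qquad W=\sum_i\bar w_i,\qquad s^2=8(t+3),\qquad\Omega=\{V\le s^2,\ W\le s^2\}.
\]
The first lemma is an exponential version of the usual bound on the cost of this coupling.

\begin{lemma}\label{lem:energy}
$\PP(\Omega^c)\le\pi_\cB/4$.
\end{lemma}

\noindent{\bf Proof.}
For $q>0$ let $\theta=|q-1|/(q+1)$. Then $2\sqrt q/(1+q)=\sqrt{1-\theta^2}\le e^{-\theta^2/2}$. At $q=q_i(X_i)$ we have $a_i+b_i=|q-1|/\max(q,1)\le2\theta$. Hence
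\[
\E_i\bigl[q_i(X_i)^{-1/2}e^{(a_i+b_i)^2/8}\bigr]\le\int\frac{1+q_i}2\,dP=1 .
\]
Next,
\[
\bar w_i=\int\frac{(q_i-1)^2}{\max(q_i,1)}\,dP\le4\int(\sqrt{q_i}-1)^2\,dP=8\Bigl(1-\int\sqrt{q_i}\,dP\Bigr),
\]
so $\E_i[q_i(X_i)^{-1/2}e^{\bar w_i/8}]\le(1-\bar w_i/8)e^{\bar w_i/8}\le1$. Iterating these bounds and using $\prod_iq_i(X_i)=1/\pi_\cA$ shows that $\E e^{V/8}$ and $\E e^{W/8}$ are at most $\pi_\cA^{-1/2}$. By Markov's inequality, $\PP(\Omega^c)\le2\pi_\cA^{-1/2}e^{-t-3}\le\pi_\cB/4$. \qed

\medskip
The next lemma is the key step. For a Borel set $T$ let
\[
n(T)=\#\{i:X_i\in T\},\qquad D(T)=\sum_i\epsilon_i\,1\{X_i\in T\text{ or }X_i'\in T\}.
\]

\begin{lemma}\label{lem:overlap}
Let $\mathcal T$ be a countable family of Borel sets such that each point lies in at most $\Delta\ge1$ of them. Let $\zeta\ge0$ and $r=\log(4\Delta)+2s^2+\zeta$. Then
\[
\PP\Bigl(\Omega\cap\bigl\{D(T)>e^2\bigl(s\sqrt{n(T)}+r\bigr)\text{ for some }T\in\mathcal T\bigr\}\Bigr)\le2e^{-\zeta}.
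\]
\end{lemma}

\noindent{\bf Proof.}
We first compare the expected number of points moved into $T$ with a sum over the points already in $T$. Let
\[
\eta_i(T)=a_i\nu_i(T)-b_i1\{X_i\in T\},\qquad U_i(T)=\sum_{j\le i}\eta_j(T).
\]
Then $|\eta_i(T)|\le1$ and, since $a_ib_i=0$,
\begin{align*}
\E_i\eta_i(T)&=\int_T(1-q_i)_+\,dP-\int_Tq_i(1-q_i)_+\,dP=\int_T(1-q_i)_+^2\,dP\in[0,w_i(T)],\\
\E_i\eta_i(T)^2&=\nu_i(T)^2\,\E_ia_i^2+\int_Tq_i(1-q_i)_+^2\,dP\le w_i(T).
\end{align*}
As $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_ie^{\pm\eta_i(T)}\le1+2w_i(T)$. Therefore
\[
\E_i[\cosh U_i(T)-1]\le(1+2\bar w_i)\bigl(\cosh U_{i-1}(T)-1\bigr)+2w_i(T).
\]
Let $G_i=\Delta+\sum_{T}(\cosh U_i(T)-1)$. Summing over $T$ and using $\sum_Tw_i(T)\le\Delta\bar w_i$ gives $\E_iG_i\le(1+2\bar w_i)G_{i-1}$. Hence $\E[G_ne^{-2W}]\le G_0=\Delta$. By Markov's inequality, the event $\Omega\cap\{G_n>e^r/4\}$ has probability at most $e^{-\zeta}$.

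Now condition on a value of $X$ for which $\Omega$ holds and $G_n\le e^r/4$. Since $\cosh U_n(T)\le G_n$ and $\cosh z-1\ge z^2/2$,
\[
|U_n(T)|\le r\quad\text{for all }T,\qquad\sum_TU_n(T)^2\le e^r/2 .
\]
Let $V(T)=\sum_{i:X_i\in T}(a_i+b_i)^2$ and $\rho(T)=\max\{\sqrt{V(T)}/s,\ |U_n(T)|/r\}$. Then $\rho(T)\le1$. Since $\sum_TV(T)\le\Delta s^2$ and $r\ge1$, we also have $\sum_T\rho(T)^2\le\Delta+e^r/2\le e^r$.

Given $X$, the variable $D(T)$ is a sum of independent Bernoulli variables. Its mean is at most
\[
\sum_ia_i\bigl(1\{X_i\in T\}+\nu_i(T)\bigr)=\sum_{i:X_i\in T}(a_i+b_i)+U_n(T)\le\rho(T)\bigl(s\sqrt{n(T)}+r\bigr),
\]
by the Cauchy--Schwarz inequality. Apply \eqref{eq:chernoff} with $z=e^2(s\sqrt{n(T)}+r)\ge2r\ge2$ to get
\[
\PP(D(T)\ge z\mid X)\le(\rho(T)/e)^z\le\rho(T)^2e^{-2r}.
\]
The sum over $T$ is at most $e^{-r}\le e^{-\zeta}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
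For $j\ge1$ let $\delta_j=2^{-j-2}/\ell$, and let $\mathcal G_j$ be a maximal $\delta_j$-separated subset of $\R^d$. For $g\in\mathcal G_j$ put
\[
T_{j,g}=\{z:\ k(g-z)>\tfrac34\,2^{-j}\}\subset B(g,1).
\]
By comparing volumes, each point lies in at most $\Delta_j=(1+2/\delta_j)^d$ of these sets. Apply Lemma \ref{lem:overlap} to the $j$th family with $\zeta_j=t+j+2$. The corresponding value of $r$ satisfies $r_j\le Cj(t+\kappa)$, and $\sum_j2e^{-\zeta_j}\le\pi_\cB/4$. By Lemma \ref{lem:energy}, with probability at least $1-\pi_\cB/2$,
\begin{equation}\label{eq:allj}
D(T_{j,g})\le e^2\Bigl(s\sqrt{n(T_{j,g})}+r_j\Bigr)\qquad\text{for all }j\ge1\text{ and }g\in\mathcal G_j .
\end{equation}
Since $X\in\cA$ almost surely and $\PP(Y\in\cB)=\pi_\cB$, there is an outcome for which $X\in\cA$, $Y\in\cB$ and \eqref{eq:allj} holds. Fix it.

Given $u$, choose $g_j\in\mathcal G_j$ within distance $\delta_j$ of $u$, and write $T_j=T_{j,g_j}$. By the Lipschitz condition,
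\[
\{z:k(u-z)>2^{-j}\}\subset T_j\subset\{z:k(u-z)>2^{-j-1}\}.
\]
The second inclusion gives $n(T_j)\le2^{j+1}S_X(u)$. Every $z\in[0,1]$ satisfies $z\le\sum_{j\ge1}2^{-j}1\{z>2^{-j}\}$, so the first inclusion gives
\begin{align*}
|S_X(u)-S_Y(u)|&\le\sum_i\epsilon_i\max\{k(u-X_i),k(u-X_i')\}\le\sum_{j\ge1}2^{-j}D(T_j)\\
&\le e^2\sum_{j\ge1}2^{-j}\Bigl(s\,2^{(j+1)/2}\sqrt{S_X(u)}+r_j\Bigr)\le C\Bigl(\sqrt{tS_X(u)}+t+\kappa\Bigr).
\end{align*}
Dividing by $N$ yields \eqref{eq:main}. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:lip}.}
The claim is trivial for $t<1$. For $t\ge1$, the samples in Theorem \ref{thm:main} satisfy $\|\sqrt{S_x}-\sqrt{S_y}\|_\infty\le C\sqrt{t+\kappa}$. Indeed, where $S_x\ge t+\kappa$ we use $|\sqrt{S_x}-\sqrt{S_y}|\le|S_x-S_y|/\sqrt{S_x}$, and elsewhere we use $|\sqrt{S_x}-\sqrt{S_y}|\le|S_x-S_y|^{1/2}$. The events $\{F\le\bar F\}$ and $\{F>\bar F+C\sqrt{(t+\kappa)/N}\}$ contain no such pair. The first has probability at least $1/2$, so the second has probability at most $2e^{-t}$. The lower tail is handled in the same way. \qed

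\bigskip
\noindent{\bf Proof of Theorem \ref{thm:level}.}
Again we may assume $t\ge1$. We claim that whenever $\pi_\cA\pi_\cB\ge e^{-t}$, there are $x\in\cA$ and $y\in\cB$ with
\begin{equation}\label{eq:onesided}
S_y(u)\ge g(S_x(u))\quad\text{for all }u,\qquad\text{where}\quad g(z)=\bigl(z-C(\sqrt{tz}+t+\kappa)\bigr)_+ .
\end{equation}
Under (K1) this follows from Theorem \ref{thm:main}.

\medskip
\noindent(1) \emph{Proof of \eqref{eq:onesided} under (K2).}
Use the same coupling, and condition on a value of $X$ for which $\Omega$ holds. Relabel the indices so that $a_1\ge a_2\ge\cdots$. Then $a_i\le s/\sqrt i$. Let $\mathcal J$ be the family of index sets $\{i:X_i\in T\}$, where $T$ is an open or closed ball. Balls have VC dimension $d'=d+1$, so by Sauer's lemma $\mathcal J$ has at most $(l+1)^{d'}$ traces on any $l$ indices \citep[Chapter 4]{dl}. Write $R(I)=\sum_{i\in I}\epsilon_i$.

If $|I|\le s^2$, then $R(I)\le s^2$. Fix an integer $m>s^2\ge32$ and consider the sets $I\in\mathcal J$ of size $m$. Put $z_j=m^{2^j}$ for $j\ge0$, and partition the indices into the blocks
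\[
J_0=\{i\le z_0^8\},\qquad J_j=\{z_j^4<i\le z_j^8\}\quad(j\ge1).
\]
There are at most $z_j^{9d'}$ sets of the form $I\cap J_j$. The conditional mean of $R(I\cap J_0)$ is at most $s\sqrt m$. For $j\ge1$, that of $R(I\cap J_j)$ is at most $ms/z_j^2\le1/z_j$. Set
\[
c_0=e^2s\sqrt m+(9d'+2)\log m+t,\qquad c_j=9d'+2+\frac{t}{\log z_j}\quad(j\ge1).
\]
By \eqref{eq:chernoff}, $\PP(R(I\cap J_j)\ge c_j\mid X)\le z_j^{-9d'-2}e^{-t}$ for every $j\ge0$. Summing over traces, $j$ and $m$, the conditional probability that any of these events occurs is at most
\[
e^{-t}\sum_{m>32}\sum_{j\ge0}m^{-2^{j+1}}\le e^{-t}\sum_{m>32}\frac1{m^2-1}\le\pi_\cB/4 .
\]
By Lemma \ref{lem:energy}, there is an outcome in $\Omega$ with $X\in\cA$ and $Y\in\cB$ for which none of them occurs.

At most $\log_2\log3n$ blocks with $j\ge1$ are nonempty. Also $\sum_{j\ge1}1/\log z_j\le1$ and $d'\log m\le\sqrt m+2d'\log(2d')$. Adding the $c_j$ over the nonempty blocks therefore gives
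\[
R(I)\le C\bigl(\sqrt{t|I|}+t+\kappa\bigr)\qquad\text{for all }I\in\mathcal J .
\]
For any $u$ and $0<\theta<1$, the set $I_\theta=\{i:k(u-X_i)>\theta\}$ belongs to $\mathcal J$, and $\int_0^1|I_\theta|\,d\theta=S_X(u)$. By Jensen's inequality,
\[
S_X(u)-S_Y(u)\le\sum_i\epsilon_ik(u-X_i)=\int_0^1R(I_\theta)\,d\theta\le C\bigl(\sqrt{tS_X(u)}+t+\kappa\bigr).
\]
This proves \eqref{eq:onesided}.

\medskip
\noindent(2) \emph{From \eqref{eq:onesided} to the theorem.}
Let $M(x)=\lambda_\cI(S_x)$, which has median $\bar M=N\bar\lambda$ under $P^n$. The function $g$ is continuous, vanishes on an initial interval, and is strictly increasing afterwards. Suppose \eqref{eq:onesided} holds, $\lambda<M(x)$ and $g(\lambda)>0$. Then $\{S_x>\lambda\}$ belongs to $\cI$ and is contained in $\{S_y>g(\lambda)\}$, so $M(y)\ge g(\lambda)$. It follows that $M(y)\ge g(M(x))$.

No such pair $x,y$ exists when $(\cA,\cB)$ is either
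\[
\bigl(\{M\ge\bar M\},\ \{M<g(\bar M)\}\bigr)\qquad\text{or}\qquad\bigl(\{g(M)>\bar M\},\ \{M\le\bar M\}\bigr).
\]
In each case one of the two events has probability at least $1/2$, so the other has probability at most $2e^{-t}$. Thus, with probability at least $1-4e^{-t}$, both $M\ge g(\bar M)$ and $g(M)\le\bar M$. Solving the second inequality for $\sqrt M$, we obtain $|M-\bar M|\le C(\sqrt{t\bar M}+t+\kappa)$. \qed

\bigskip
From here on, $X$ and $Y$ are again independent samples from $P$.

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:merge}.}
Since $0\le\hat m_X(u,v)\le\hat p_{h,X}(u)$, the expectation is at most $2p_h(u)$. This suffices when $p_h(u)\le\kappa/N$. By Markov's inequality, any median of $\hat m_X(u,v)$ is at most $2p_h(u)$. Integrating the tail in Theorem \ref{thm:level} then bounds the expectation by $C(\sqrt{p_h(u)/N}+\kappa/N)$. This suffices when $p_h(u)>\kappa/N$. \qed

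\bigskip
\noindent{\bf Proof of Theorem \ref{thm:tv}.}
Taking $v=u$ in the definition of $\psi$ gives $\gamma\le\psi$. For the upper bound, let $\omega(z)=\min(z,\sqrt z)$, which is increasing, concave and subadditive. Let $\mu(u)=\E S_X(u)$. By Lemma \ref{lem:merge},
\begin{equation}\label{eq:up}
\psi\le\frac{C\sqrt\kappa}{N}\int\omega(\mu(u))\,du .
\end{equation}
The difference $S_X(u)-S_Y(u)$ is a sum of independent symmetric variables bounded by $1$. If its variance is $\sigma^2=\sigma^2(u)$, its fourth moment is at most $3\sigma^4+\sigma^2$. H\"older's inequality gives
\[
\E|S_X(u)-S_Y(u)|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}\ge\frac{\omega(\sigma^2)}2 ,
\]
and hence
\begin{equation}\label{eq:down}
\gamma\ge\frac1{4N}\int\omega(\sigma^2(u))\,du .
\end{equation}

\noindent(1) Partition $\R^d$ into congruent cubes $Q$ of diameter $1/(2\ell)$. Then $\mu(u)\le\sum nP(Q)$, where the sum is over the cubes that meet $B(u,1)$. By subadditivity,
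\[
\int\omega(\mu(u))\,du\le C_K\sum_Q\omega(nP(Q)).
\]
Choose $z_0$ with $k(z_0)=1$. Call $Q$ heavy if $P(B(u,1))>1/2$ for some $u\in z_0+Q$. Two balls of mass greater than $1/2$ must intersect, so there are at most $C_K$ heavy cubes. Each contributes at most $\sqrt n$ to the sum.

Suppose $Q$ is not heavy and $u\in z_0+Q$. The function $k(u-\cdot)$ is at least $1/2$ on $Q$, and it vanishes on a set of probability at least $1/2$. Therefore
\[
\sigma^2(u)=n\,\E\bigl(k(u-X_1)-k(u-Y_1)\bigr)^2\ge nP(Q)/4 .
\]
The sets $z_0+Q$ are disjoint, so by \eqref{eq:down} the cubes that are not heavy contribute at most $C_KN\gamma$ to the sum. As $N=n/\sup K$, the claim follows from \eqref{eq:up}.

\medskip
\noindent(2) Let $b(u)=P(B(u,1))$. Then $\mu=nb$, $\sigma^2=2nb(1-b)$ and $N=nv_d$. Where $b\le1/2$ we have $\mu\le\sigma^2$. Since $\int b=v_d$, the set $\{b>1/2\}$ has volume at most $2v_d$, and on it $\omega(\mu)\le\sqrt n$. By \eqref{eq:down},
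\[
\frac1N\int\omega(\mu(u))\,du\le4\gamma+2n^{-1/2},
\]
and the claim again follows from \eqref{eq:up}. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:select}.}
Define $h_\beta$ in the same way as $\hat h$, with $\gamma$ in place of $\Gamma_n$. Changing one of the $2n$ observations changes $\Gamma_n(h)$ by at most $1/n$. The Efron--Stein inequality therefore gives $\E|\Gamma_n(h)-\gamma(h)|\le n^{-1/2}$. The two rules can differ only if $\beta$ lies between $\Gamma_n(h)$ and $\gamma(h)$ for some $h\in\mathcal H$. This has probability at most $2|\mathcal H|/(\beta_0\sqrt n)$.

The bandwidth $h_\beta$ is independent of the data, and $\gamma(h_\beta)\le\beta_0$ whenever it is defined. By Theorem \ref{thm:tv}, $\E\,\Psi_n(h_\beta,v)\le C_K(\beta_0+n^{-1/2})$. The result follows because $\Psi_n\le1$. \qed

\end{document}
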